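\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\Sacc}{S_{\mathrm{acc}}}

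\begin{document}

\title{\textbf{Weak locking capacity of complements of cq-channels\\ against an eavesdropper with quantum memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter proved a lower bound on the weak locking capacity of the complements of classical-quantum (cq-)channels, and deduced that it can be much larger than the private capacity. His eavesdropper has no quantum memory. We determine the capacity of the same channels when she can also store quantum information in a linear number of independent uses of an arbitrary finite-dimensional channel. As in the original problem, the message is uniform and a noiseless side channel of sublinear size is free.

The capacity is given by a regularized conditional entropy. It becomes single-letter when there is no memory, which proves the formula conjectured by Winter, and for noiseless memory of any size when the eavesdropper's signal states are pure. Its infimum over all memories of zero private capacity is the squashed entanglement of the channel.

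Winter's example with two mutually unbiased bases in dimension $d$ has private capacity $1$. We show that its locking capacity is exactly $1+\frac12(\log d-q)$ against every such memory of quantum capacity $q\le\log d$ per transmission. His symmetric channel, of private capacity zero, has positive locking capacity if and only if $q<\log d$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A message encoded in non-orthogonal states may be almost invisible to every measurement, and yet become readable once a few further bits are disclosed. This is information locking~\cite{DHLST}. It makes secrecy against an eavesdropper who measures much weaker than secrecy against one who keeps her quantum system~\cite{KRBM}. Guha \emph{et al.}~\cite{Guha} attached a capacity $L_W$ to the weaker notion, and Winter~\cite{Winter} showed that it can exceed the private capacity $P$ by an arbitrary amount. His main theorem~\cite[Thm.~10]{Winter} bounds $L_W$ from below, for complements of cq-channels, by the minimum output entropy of an associated measurement.

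These two capacities describe extreme eavesdroppers. One has no quantum memory, and the other has a perfect memory of unlimited size. Here we find the capacity of the same channels against eavesdroppers with a bounded or noisy memory.

\medskip
We first fix the model. All systems are finite dimensional, logarithms are binary, and $a_+=\max\{a,0\}$. Alice is connected to Bob by a channel $\cN:\cL(A)\to\cL(B)$, and Eve receives the output $E$ of the complementary channel $\cN^c$. As in~\cite{Winter}, $n$ uses of $\cN$ come with a private noiseless system $K$, where $\log|K|=o(n)$. An \emph{$(n,\epsilon)$-code} consists of states $\alpha_1,\dots,\alpha_N$ on $KA^n$ and a POVM on $KB^n$ that recovers a uniformly distributed message $M$ with error probability at most $\epsilon$. We write $\alpha_m^E$ for Eve's state on $E^n$.

A \emph{memory} is a pair $\sF=(\cF,\nu)$, where $\cF:\cL(G)\to\cL(F)$ is a channel and $\nu\ge0$. An \emph{$\sF$-attack} $\Lambda$ on $E^n$ has two steps. Eve applies an arbitrary instrument, with classical outcome $J$ and quantum output $G^r$, where $r=\lfloor\nu n\rfloor$. Then $G^r$ passes through $\cF^{\ox r}$. She is left with $Z=JF^r$. There is no bound on the size of $J$. The code is \emph{$\delta$-locked against $\sF$} if for every $\sF$-attack $\Lambda$ there is a state $\Omega$ with
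\begin{equation}
  \label{eq:locked}
  \frac1N\sum_{m=1}^N\bigl\|\Lambda(\alpha_m^E)-\Omega\bigr\|_1\le\delta .
\end{equation}
The capacity $L_W(\cN|\sF)$ is the supremum of $\liminf\frac1n\log N$ over sequences of such codes with $\epsilon,\delta\to0$.

\begin{remark}
For $\nu=0$ this is the weak locking capacity $L_W(\cN)$ as defined in~\cite{Winter}. We call $(\id_2,q)$ the \emph{noiseless memory of $q$ qubits} per transmission. For $q>\log|E|$ it turns (\ref{eq:locked}) into the usual privacy condition. In general,
\[
  P(\cN)\le L_W(\cN|\sF)\le L_W(\cN).
\]
Condition (\ref{eq:locked}) is a trace norm bound on everything Eve retains. She is never required to measure the stored system.
\end{remark}

The description of Eve's memory comes from the bounded and noisy storage models of two-party cryptography~\cite{DFSS,KWW}. Security in these models has been related to the classical capacity~\cite{KWW}, the entanglement cost~\cite{BBCW} and the quantum capacity~\cite{BFW,DFW} of the storage channel. Those works give sufficient conditions for particular protocols. For locking, Lupo and Lloyd obtained high rates over channels with enough symmetry~\cite{LL2}, and studied key distribution against a memory that decoheres completely after a known time~\cite{LL1}. We are not aware of an earlier capacity formula for the model above.

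Our main result, Theorem~\ref{thm:main}, gives a regularized formula for $L_W(\cN|\sF)$, valid for every complement of a cq-channel and every memory. Its case $\nu=0$ implies Winter's main theorem. It also proves the formula for $L_W(\cN)$ that he obtained for these channels under an unproved hypothesis~\cite[Thm.~15]{Winter}. The code is the one from~\cite{Winter}. The main new ingredient is Proposition~\ref{prop:minentropy}, which bounds Eve's smooth min-entropy by her best von Neumann entropy rate. Its proof builds on the polynomial blowing-up method of Beigi and Tomamichel~\cite{BT}.

Section~\ref{sec:cq} contains the upper bound and single-letter estimates. Section~\ref{sec:main} has the matching lower bound and its consequences, and Section~\ref{sec:sym} treats the symmetric channel. Open questions are collected in Section~\ref{sec:end}.

\section{Upper bound for complements of cq-channels}
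\label{sec:cq}

In this section and the next, $\cN$ has a Stinespring isometry of the form
\begin{equation}
  \label{eq:channel}
  \ket{i}^A\longmapsto\ket{i}^{B_0}\ket{\psi_i}^{B_1E}\qquad(i\in\cI),\qquad B=B_0B_1 .
\end{equation}
Thus $\cN^c$ is the cq-channel with states $\rho_i=\psi_i^E$. These channels are called Schur multipliers in~\cite{Winter}. Those with pure $\rho_i$ are the generalized dephasing channels.

For a distribution $p$ on $\cI$, put $\bar\rho=\sum_ip_i\rho_i$, and let $IE$ be in the state $\sum_ip_i\proj{i}\ox\rho_i$. The channel is degradable, so its coherent information is concave and its maximum is $P(\cN)$~\cite{DS,Smith}. Averaging over diagonal unitaries gives $P(\cN)=\max_pH(I|E)$.

We often use the Alicki--Fannes inequality, in the following form~\cite{AFW}. If $\frac12\|\sigma-\sigma'\|_1\le\gamma\le1$, then
\begin{equation}
  \label{eq:AF}
  |S(X|Y)_\sigma-S(X|Y)_{\sigma'}|\le2\gamma\log|X|+2 .
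\end{equation}

Define Eve's \emph{equivocation rate}
\begin{equation}
  \label{eq:SF}
  S_\sF(p):=\lim_{n\to\infty}\frac1n\inf_\Lambda H(I^n|Z),
\end{equation}
where $I^n\sim p^{\ox n}$ and $\Lambda$ runs over the $\sF$-attacks on $E^n$. Attacks can be run side by side, so the infimum is subadditive in $n$. Hence the limit exists and equals the infimum over $n$. In particular $S_\sF$ is upper semicontinuous and attains its maximum.

\begin{proposition}
\label{prop:upper}
For every channel (\ref{eq:channel}) and every memory, $L_W(\cN|\sF)\le\max_pS_\sF(p)$.
\end{proposition}

\begin{proof}
Put $s=\max_pS_\sF(p)$ and fix $\eta>0$. Consider codes with $\epsilon,\delta\to0$. Let $I^n$ be the result of measuring $B_0^n$, which has a joint state with $M$ and $E^n$.

\emph{1.} Dephasing $B_0^n$ cannot lower the entropy, and the $\psi_i$ are pure. So $S(KB^n)\le\log|K|+H(I^n)+S(E^n|I^n)$. The coherent information of the degradable channel $\id_K\ox\cN^{\ox n}$ is concave and vanishes on pure states, so $S(KB^n|M)\ge S(E^n|M)$. Also $S(E^n|I^n)=S(E^n|I^nM)$. With Fano's inequality, this gives $\log N=O(n)$ and
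\begin{equation}
  \label{eq:fano}
  \log N\le I(M:KB^n)+o(n)\le H(I^n)-I(I^n:E^n|M)+o(n).
\end{equation}

\emph{2.} For each $p$ choose a block length $\ell$ and an attack on $E^\ell$ such that $H(I^\ell|Z)<\ell(s+\eta)$ under $p^{\ox\ell}$. By continuity, this inequality holds for all laws of $I^\ell$ near $p^{\ox\ell}$. On $E^n$, let Eve permute the systems at random, record the permutation, and apply the chosen attack to each of $\lfloor n/\ell\rfloor$ blocks.

The letters in one block are a sample without replacement from $I^n$. Their law is therefore near $p^{\ox\ell}$, provided $n$ is large and the type of $I^n$ lies in a small enough neighbourhood $U_p$ of $p$. By subadditivity, every law of $I^n$ supported on such types satisfies
\[
  H(I^n|Z)\le n(s+\eta)+\ell\log|\cI| .
\]
Finitely many $U_p$ cover the simplex. We obtain a partition of the simplex into cells $v$, independent of $n$, and for each cell an attack whose output $Z_v$ obeys this bound. Let $V$ be the cell containing the type of $I^n$, so that $H(V)=O(1)$.

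\emph{3.} The system $Z_v$ depends on $M$ only through $I^n$. Hence
\[
  I(I^n:E^n|M,V=v)\ge I(I^n:Z_v|V=v)-I(M:Z_v|V=v).
\]
Since $V$ is a function of $I^n$, (\ref{eq:fano}) now yields
\[
  \log N\le\sum_v\Pr\{V=v\}\bigl[H(I^n|Z_v,V=v)+I(M:Z_v|V=v)\bigr]+o(n).
\]
For each $v$ we have $\Pr\{V=v\}\,I(M:Z_v|V=v)\le I(M:Z_v)+H(V)$. This is $o(n)$ by (\ref{eq:locked}) and (\ref{eq:AF}). So $\log N\le n(s+\eta)+o(n)$.
\end{proof}

To evaluate $S_\sF$ we use two single-letter quantities. Given a POVM $(Y_j)$ on $E$, apply the instrument $\rho\mapsto\sum_j\proj{j}^J\ox\sqrt{Y_j}\rho\sqrt{Y_j}$, and call its quantum output $E'$. Put
\begin{align}
  S_q(p)&:=\inf_{(Y_j)}\Bigl[H(I|J)-\min\bigl\{q,\,I(I:E'|J)\bigr\}\Bigr],\label{eq:Sq}\\
  \Esq(p)&:=\inf_{\Gamma}\tfrac12\bigl[H(I|E_1)+H(I|E_2)\bigr],\label{eq:Esq}
\end{align}
where $\Gamma$ runs over the channels from $E$ to a pair of systems $E_1E_2$. Thus $S_0(p)$ is the accessible equivocation $\Sacc(I|E)$ of~\cite{Winter}. Below, $C$, $P$ and $Q$ denote the classical, private and quantum capacity.

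\begin{lemma}
\label{lem:single}
For every $p$ and every memory $\sF=(\cF,\nu)$:
\begin{enumerate}
\item[(a)] $S_{\nu C(\cF)}(p)\le S_\sF(p)\le S_0(p)$.
\item[(b)] If the $\rho_i$ are pure, then $S_\sF(p)\le S_{\nu Q(\cF)}(p)$.
\item[(c)] $S_\sF(p)\ge\Esq(p)-\frac12\nu P(\cF)$. If the $\rho_i$ are pure, $P(\cF)$ may be replaced by $Q(\cF)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with the lower bounds. Refining $J$ only helps Eve, so assume that her instrument has one Kraus operator per outcome. Let $\bar F$ be the environment of $\cF$. Apply the regularized formulas for $C$ and $P$~\cite{HSW,Devetak} to the input ensemble of $\cF^{\ox r}$ conditioned on each value of $J$. They give
\begin{equation}
  \label{eq:caps}
  I(I^n:F^r|J)\le rC(\cF),\qquad H(I^n|J\bar F^r)-H(I^n|JF^r)\le rP(\cF).
\end{equation}
If the $\rho_i$ are pure, so are the states of these ensembles. The second left-hand side is then an average of coherent informations, and is at most $rQ(\cF)$.

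Now build a channel on a single system $E$. Choose $t\in\{1,\dots,n\}$ uniformly and put $E$ in position $t$. Fill the other positions with independent samples from $\{p_i,\rho_i\}$. Run the attack, and output $F^r$, $\bar F^r$ and $J^*=(J,t,I_1,\dots,I_{t-1})$. By the chain rule,
\begin{equation}
  \label{eq:chain}
  H(I|J^*X)=\frac1nH(I^n|JX)\qquad\text{for $X$ trivial, $X=F^r$ and $X=\bar F^r$.}
\end{equation}

Let $(Y_j)$ be the POVM that produces $J^*$. Every instrument with this POVM is the square-root instrument followed by a channel depending on the outcome. So $I(I:F^r|J^*)\le I(I:E'|J^*)$. By (\ref{eq:caps}) and (\ref{eq:chain}), also $I(I:F^r|J^*)\le\nu C(\cF)$. This proves the lower bound in (a).

Taking $E_1=J^*F^r$ and $E_2=J^*\bar F^r$ in (\ref{eq:Esq}) gives $H(I^n|JF^r)+H(I^n|J\bar F^r)\ge2n\Esq(p)$. With (\ref{eq:caps}), this proves (c).

For the upper bound in (a), Eve measures each system and stores nothing. For (b), she applies the square-root instrument of $(Y_j)$ to each system. The states of $E'$ given $I$ and $J$ are pure, so $I(I:E'|J)=S(E'|J)$. Let $0\le\lambda\le1$ satisfy $\lambda S(E'|J)<\nu Q(\cF)$; if there is no such $\lambda$, then (b) is contained in (a). Conditioned on her outcomes, Eve applies Schumacher compression to the first $\lfloor\lambda n\rfloor$ systems $E'$. She protects the result with a quantum code for $\cF^{\ox r}$. The joint state of these systems with $I^n$ and her outcomes can then be restored from $Z$ with vanishing error. By (\ref{eq:AF}), $S_\sF(p)\le H(I|J)-\lambda I(I:E'|J)$. It remains to optimize over $\lambda$ and $(Y_j)$.
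\end{proof}

\section{Matching lower bound for complements of cq-channels}
\label{sec:main}

Definition (\ref{eq:SF}) controls Eve's uncertainty only on average. It does not exclude an attack that does much better with, say, probability $\frac1{10}$ and worse otherwise. The following proposition excludes it. The proof is in Appendix~\ref{app}.

\begin{proposition}
\label{prop:minentropy}
For every finite ensemble $\{p_i,\rho_i\}$, every memory $\sF$ and every $\eta>0$, there is $c>0$ with the following property. For all large $n$, for $I^n\sim p^{\ox n}$, and for every $\sF$-attack on $E^n$,
\[
  H_{\min}^{\zeta}(I^n|Z)\ge n\bigl(S_\sF(p)-\eta\bigr),\qquad\zeta=2^{-cn}.
\]
\end{proposition}

For $\nu=0$ this is the min-entropy relation asked for in~\cite[Sec.~5]{Winter}. We use the standard one-shot entropies~\cite{Tomamichel}.

\begin{definition}
For a subnormalized state $\sigma$ on $XZ$,
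\begin{align*}
  H_{\min}(X|Z)&=-\log\min\{\tr\tau:\ \sigma\le\one^X\ox\tau^Z\},\\
  H_{\max}(X|Z)&=2\log\max_{\tau\text{ state}}\bigl\|(\one^X\ox\sqrt{\tau^Z})\sqrt\sigma\bigr\|_1 .
\end{align*}
The smooth entropies $H^\zeta_{\min}$ and $H^\zeta_{\max}$ are the largest and the smallest value, respectively, on subnormalized states within purified distance $\zeta$. The purified distance of $\sigma'$ from a normalized state $\sigma$ is $(1-\|\sqrt\sigma\sqrt{\sigma'}\|_1^2)^{1/2}$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $\cN$ be the complement of a cq-channel, as in (\ref{eq:channel}), and let $\sF$ be any memory. Then
\[
  L_W(\cN|\sF)=\max_pS_\sF(p).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper}, it is enough to achieve every rate $0<R<S_\sF(p)$. We follow the construction of~\cite[Thm.~10]{Winter}, with an extractor that tolerates quantum side information.

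By~\cite[Cor.~5.4 and Lemma~3.5]{DPVR}, there is a function $\Ext(x,y)$ of $x\in\cI^n$ and a seed $y$ of $O(\log^3n)$ bits, with $\lceil nR\rceil$ output bits, that has the following property. Suppose that $H^\zeta_{\min}(I^n|Z)$ exceeds a certain threshold $nR+O(\log n)$, and that $Y$ is uniform and independent of $I^nZ$. Then $M'=\Ext(I^n,Y)$ satisfies
\begin{equation}
  \label{eq:ext}
  \tfrac12\bigl\|\sigma^{M'YZ}-u^{M'}\ox u^Y\ox\sigma^Z\bigr\|_1\le\gamma:=\tfrac1n+2\zeta ,
\end{equation}
where $u$ denotes the uniform distribution. By Proposition~\ref{prop:minentropy}, for large $n$ and $I^n\sim p^{\ox n}$, this holds for all $\sF$-attacks with $\zeta=2^{-cn}$.

To send $m$, Alice picks $y$ uniformly and transmits it through $K$. She draws $x$ from $p^{\ox n}$ conditioned on $\Ext(x,y)=m$, and sends $\ket{x}$. If that event has probability zero, she sends a fixed string. Bob reads $x$ from $B_0^n$ and outputs $\Ext(x,y)$.

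The code and the experiment in (\ref{eq:ext}) generate $x$ from $(m,y)$ by the same rule. They differ only in the law of $(m,y)$, and by (\ref{eq:ext}) these laws are within total variation distance $\gamma$. So the error probability is at most $\gamma$, and (\ref{eq:locked}) holds with $\delta=4\gamma$ and $\Omega=\Lambda(\bar\rho^{\ox n})$.
\end{proof}

\begin{remark}
The codes depend only on $p$ and $R$. One sequence of codes is therefore secure against every memory with $S_\sF(p)>R$.
\end{remark}

\begin{corollary}
\label{cor:single}
Let $\cN$ be the complement of a cq-channel.
\begin{enumerate}
\item[(a)] Without memory, $L_W(\cN)=\max_p\Sacc(I|E)$.
\item[(b)] For the noiseless memory of $q$ qubits, $L_W(\cN|\sF)\ge\max_pS_q(p)$, with equality if the $\rho_i$ are pure.
\item[(c)] For memories of zero private capacity,
\[
  \inf_{\sF:\,P(\cF)=0}L_W(\cN|\sF)=\max_p\Esq(p).
\]
If the $\rho_i$ are pure, the infimum over all $\sF$ with $Q(\cF)=0$ has the same value.
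\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b), and ``$\ge$'' in (c), follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:single}.

For ``$\le$'' in (c), let $h_\Gamma(p)$ be the expression minimized in (\ref{eq:Esq}). Let $\cF$ apply $\Gamma$ and output either $E_1$ or $E_2$ according to a fair coin, together with the coin. The environment can obtain a system with the same state, so $\cF$ is anti-degradable and $P(\cF)=Q(\cF)=0$. With $\nu=1$, Eve can feed each $E$ into one cell. Hence $L_W(\cN|\sF)\le\max_ph_\Gamma(p)$.

Each $h_\Gamma$ is continuous and concave on the simplex. The set of these functions is convex, because a random choice of $\Gamma$ can be recorded in both outputs. The minimax theorem gives $\inf_\Gamma\max_ph_\Gamma(p)=\max_p\Esq(p)$.
\end{proof}

\begin{remark}
The rate in Winter's theorem is $\widehat H(\cM)=\min_\psi H(\cM(\psi))$, where $\cM$ is the measurement $(\bar\rho^{-1/2}p_i\rho_i\bar\rho^{-1/2})_i$. Every posterior distribution of $I$ is an output of $\cM$, so $\Sacc(I|E)\ge\widehat H(\cM)$. Thus (a) contains that theorem.

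To interpret (c), apply (\ref{eq:channel}) to half of $\sum_i\sqrt{p_i}\ket{i}^{A'}\ket{i}^A$. In (\ref{eq:Esq}) we may take $\Gamma$ isometric, and then
\[
  H(I|E_1)+H(I|E_2)=I(A':B|E_1)=S(B|E_1)+S(B|E_2).
\]
So $\Esq(p)$ is the squashed entanglement~\cite{CW1} between $A'$ and $B$. The last expression is concave in the input state and invariant under diagonal unitaries. Therefore $\max_p\Esq(p)$ is the squashed entanglement of the channel, which was introduced in~\cite{TGW} as an upper bound on two-way capacities. Here it is an achievable and optimal rate.
\end{remark}

For pure signal states, the gap to the private capacity persists at least until the memory can hold the whole compressed source, under a natural irreducibility condition.

\begin{corollary}
Let the $\rho_i=\proj{e_i}$ be pure, and let $p$ maximize $H(I|E)$. Suppose that the vectors $e_i$ with $p_i>0$ cannot be split into two non-empty, mutually orthogonal families. If $\nu Q(\cF)<S(\bar\rho)$, then $L_W(\cN|\sF)>P(\cN)$.
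\end{corollary}

\begin{proof}
Otherwise $S_\sF(p)=H(I|E)$. Then (\ref{eq:caps}) and (\ref{eq:chain}) give a sequence of channels $E\to E_1E_2$ with
\[
  I(I:E_1)\to I(I:E)=S(\bar\rho),\qquad I(I:E_1)-I(I:E_2)\le\nu Q(\cF).
\]
By the theorem of Fawzi and Renner~\cite{FR}, applied to a dilation, some channel $E_1\to E$ restores the state of $IE$ with squared fidelity at least $2^{I(I:E_1)-I(I:E)}\to1$. Compose with this channel and dilate. The resulting isometries send $e_i$ to $e_i\ox c_i+o(1)$ whenever $p_i>0$. Here $c_i$ is a unit vector on a system containing $E_2$.

Isometries preserve inner products, so $\langle c_i|c_{i'}\rangle\to1$ whenever $\langle e_i|e_{i'}\rangle\ne0$. By the hypothesis, $\|c_i-c_{i'}\|\to0$ for all $i,i'$ in the support of $p$. Thus $I(I:E_2)\to0$, by the continuity of conditional entropy, which is uniform in the conditioning system~\cite{AFW}. This gives $S(\bar\rho)\le\nu Q(\cF)$, a contradiction.
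\end{proof}

\begin{example}
\label{ex:MUB}
Let the $\rho_i$ be the $2d$ vectors of two mutually unbiased bases of $\mathbb C^d$, as in~\cite[Example~12]{Winter}. This channel has $P(\cN)=1$. We claim that for \emph{every} memory, with $q=\nu Q(\cF)$,
\begin{equation}
  \label{eq:MUB}
  L_W(\cN|\sF)=1+\tfrac12(\log d-q)_+ .
\end{equation}

Write $I=(\Theta,X)$, where $\Theta$ is the basis. For uniform $p$, the bit $\Theta$ is independent of $E$. The tripartite uncertainty relation~\cite{CW2,Berta} states that
\[
  H(X|E_1,\Theta=0)+H(X|E_2,\Theta=1)\ge\log d ,
\]
and likewise with the bases exchanged. So $\Esq(p)\ge1+\frac12\log d$, as found in~\cite{CW2}. Lemma~\ref{lem:single}(c) and $S_\sF(p)\ge H(I|E)=1$ give
\begin{equation}
  \label{eq:MUBlower}
  S_\sF(p)\ge1+\tfrac12(\log d-q)_+ .
\end{equation}

Conversely, let $p$ be arbitrary. Eve can store a fraction of the systems approaching $\min\{1,q/\log d\}$, and each of these leaves her an equivocation of at most $1$. She measures each of the others in one of the two bases at random, which leaves at most $1+\frac12\log d$. This proves (\ref{eq:MUB}). In particular, Winter's rate $1+\frac12\log d$ is unaffected by any memory of zero quantum capacity, however large $\nu$ is.

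Conditioning on $\Theta^n$ costs at most $n$ bits of min-entropy. So for uniform $p$, Proposition~\ref{prop:minentropy} also gives
\[
  H^{2^{-cn}}_{\min}(X^n|\Theta^nZ)\ge n\bigl(\tfrac12(\log d-q)-\eta\bigr).
\]
For $d=2$ this is an uncertainty relation for BB84 states in the noisy storage model. The attack above shows that its rate is optimal for $q\le\log d$. The case without memory is due to Damg\aa rd \emph{et al.}~\cite{DFRSS}, and bounds on the unsmoothed min-entropy with quantum side information are in~\cite{DFW}.
\end{example}

\section{Symmetric channels with $L_W>0=P$ despite a memory}
\label{sec:sym}

Let $\cS$ be the channel whose Stinespring isometry is the inclusion $\mathrm{Sym}^2(\mathbb C^d)\subset B\ox E$, with $B\simeq E\simeq\mathbb C^d$ and $d\ge2$. Bob and Eve receive the same state, so $P(\cS)=0$. Winter showed that $L_W(\cS)\ge\frac12\log d$~\cite[Thm.~13]{Winter}. We analyse his scheme against a memory with $q=\nu Q(\cF)$.

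Divide the $n$ uses into $n'=\lfloor n/k\rfloor$ blocks of length $k$, with fixed inputs on the remaining uses. In each block Alice chooses one of two mutually unbiased bases, and sends $k$ states $\ket{v}\ket{v}$ with $v$ in that basis. Eve's ensemble for one block is that of Example~\ref{ex:MUB} in dimension $d^k$. For $n'\ge k$, an $\sF$-attack is an attack on $n'$ blocks with memory $(\cF,(k+1)\nu)$. By (\ref{eq:MUBlower}), the equivocation rate per block is at least $1+\frac12(k\log d-(k+1)q)$.

Alice encodes as in the proof of Theorem~\ref{thm:main}, and also sends the $n'$ basis choices through $K$. Bob then learns her whole string. This achieves the rate $\frac12(\log d-(1+\frac1k)q)$, when it is positive, with $\log|K|\le n/k+O(\log^3n)$. Letting $k$ grow slowly enough with $n$ gives $L_W(\cS|\sF)\ge\frac12(\log d-q)$.

For an upper bound, take any code and any $T\subset\{1,\dots,n\}$. For each message, weak monotonicity gives $S(B_{T^c}|B_T)+S(B_{T^c}|E_T)\ge0$. The two terms are equal, because the output is invariant under exchanging $B_T$ and $E_T$. Hence $S(B_{T^c}|B_TM)\ge0$, and so $I(M:B_{T^c}|B_T)\le(n-|T|)\log d$. Fano's inequality and the same symmetry give
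\begin{equation}
  \label{eq:sym}
  \log N\le I(M:E_T)+(n-|T|)\log d+o(n),
\end{equation}
uniformly in $T$. With a quantum code, Eve can store $E_T$ with vanishing error, for $|T|/n$ approaching $\min\{1,q/\log d\}$. Then (\ref{eq:locked}) forces $I(M:E_T)=o(n)$, so the rate is at most $(\log d-q)_+$.

Finally, for $0\le q\le\log d$, let $\nu=1$ and let $\cF$ be the $d$-dimensional erasure channel that keeps its input with probability $\lambda=\frac12(1+q/\log d)$. Its quantum capacity is $(2\lambda-1)\log d=q$~\cite{BDS}. Feeding each $E$ into one cell leaves Eve with $E_T$ for a random known set $T$. Averaging (\ref{eq:sym}) over $T$ bounds the rate by $(1-\lambda)\log d=\frac12(\log d-q)$. We have proved the following.

\begin{theorem}
\label{thm:sym}
For every memory $\sF=(\cF,\nu)$, with $q=\nu Q(\cF)$,
\[
  \tfrac12(\log d-q)_+\le L_W(\cS|\sF)\le(\log d-q)_+ .
\]
In particular, $L_W(\cS|\sF)>0=P(\cS)$ if and only if $q<\log d$. For each $q\in[0,\log d]$, an erasure memory attains the lower bound.\qed
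\end{theorem}

Thus Winter's lower bound $\frac12\log d$ is the exact capacity of $\cS$ against the worst memory of zero quantum capacity.

\section{Conclusion and open questions}
\label{sec:end}

The separations in~\cite{Winter} do not depend on Eve having to measure everything. In both of its examples they persist until the quantum capacity of her memory reaches the size of the system she receives. For all complements of cq-channels, Theorem~\ref{thm:main} gives the capacity for every memory.

Two assumptions of the model should be kept in mind. First, the message is uniform from Eve's point of view when she acts, so the known weakness of locking under prior information~\cite{KRBM} remains. Second, the memory cells are independent copies of a fixed channel. A single device that keeps all of $E^n$ with probability $\frac12$, and otherwise erases it, has zero private capacity. Yet against this device (\ref{eq:locked}) implies ordinary privacy.

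We do not know for which memories the limit in (\ref{eq:SF}) can be removed. This is open even for noiseless memory when the $\rho_i$ are mixed. We also do not know the analogue of Corollary~\ref{cor:single}(c) for memories of a given positive capacity, apart from the examples above. Proposition~\ref{prop:upper} is only a weak converse. Finally, Proposition~\ref{prop:minentropy} applies to any ensemble, but our codes need Bob to learn $I^n$. We have not determined $L_W(\cN|\sF)$ for general channels.

\appendix

\section{Min-entropy uncertainty relation via low-degree operators}
\label{app}

We prove Proposition~\ref{prop:minentropy} in two stages. First we show that Eve would gain nothing if, in the entanglement-based picture, she had to respect only the average one-site marginal (Lemma~\ref{lem:marginal}). Analogous marginal bounds were recently proved for the entanglement cost~\cite{EC1,EC2,EC3}; we need one for a different quantity and give a full proof. Then we turn an attack that succeeds rarely into a strategy of this relaxed kind that succeeds almost surely. The polynomial approximation of the Stinespring projector in this stage is taken from Beigi and Tomamichel~\cite{BT}, who credit a construction of Kondra \emph{et al.} A one-site witness and low-degree polynomials are also combined in~\cite{EC4}.

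\medskip\noindent\textbf{Strategies.}
Fix the ensemble and the memory, and put $s=S_\sF(p)$. Purify $\bar\rho$ by a vector $\varphi^{RE}$ whose marginal $\omega=\varphi^R$ is invertible. There is a POVM $(M_i)$ on $R$ with $\tr_R(M_i\varphi)=p_i\rho_i$.

A \emph{strategy} of length $n$ is a state on $R^nG^rJ$, with $J$ classical and $r=\lfloor\nu n\rfloor$. Its \emph{cost} is $H(I^n|JF^r)$, evaluated after measuring each $R$ with $(M_i)$ and applying $\cF$ to each $G$. Let $f_n(\tau)$ be the infimum of the cost over strategies with marginal $\tau$ on $R^n$. The strategies with marginal $\omega^{\ox n}$ are exactly those obtained from $\varphi^{\ox n}$ by an instrument on $E^n$. Hence
\[
  s=\lim_n\tfrac1nf_n(\omega^{\ox n})=\inf_n\tfrac1nf_n(\omega^{\ox n}).
\]
The function $f_n$ is convex, since a random choice can be recorded in $J$. It is permutation invariant, and subadditive under tensor products. If $\tau$ and $\tau'$ have purified distance at most $\gamma$, then by Uhlmann's theorem every strategy for one is within trace distance $\gamma$ of a strategy for the other. So (\ref{eq:AF}) gives
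\begin{equation}
  \label{eq:fcont}
  |f_n(\tau)-f_n(\tau')|\le2\gamma n\log|\cI|+2 .
\end{equation}

Refining $J$ keeps the marginal and does not raise the cost. We may therefore assume that a strategy is an ensemble $\{w_j,\phi_j\}$ of pure states on $R^nG^r$. Let $U=\sum_i\ket{i}^I\ox\ket{i}^{I'}\ox\sqrt{M_i}$, and let $V:G\to F\bar F$ dilate $\cF$. The \emph{output vector} of the strategy is
\[
  \Psi=\sum_j\sqrt{w_j}\,\ket{j}^J\ket{j}^{J'}\ox(U^{\ox n}\ox V^{\ox r})\ket{\phi_j}\ \in\ I^n\ox Z\ox Z' .
\]
Here $Z=JF^r$, and $Z'$ comprises all other systems; we may enlarge $Z'$ freely. We call the $n$ systems $I\ox(I'R)$ and the $r$ systems $F\ox\bar F$ \emph{sites}, and let $D$ bound their dimensions.

\medskip\noindent\textbf{A norm.}
View a vector $\chi\in I^n\ox Z\ox Z'$ as a matrix from $Z'$ to $I^nZ$, and put
\[
  \|\chi\|_*=\max_{\tau\text{ state}}\bigl\|(\one\ox\sqrt{\tau^Z})\chi\bigr\|_1 .
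\]
This is a norm, and $2\log\|\chi\|_*=H_{\max}(I^n|Z)_\chi$. We write $\|O\|_*$ for the induced norm of an operator. A tensor product of unitaries on $I^n$, $Z$ and $Z'$ preserves $\|\cdot\|_*$.

Suppose that $O$ is a sum of terms, each acting on at most $k$ out of a set of $b$ sites. Expand $O$ in tensor products of Weyl unitaries on the two halves of each site. The coefficients have $\ell_2$-norm at most $\|O\|$, and at most $D^{2k}\sum_{l\le k}\binom bl$ of them are nonzero. By Cauchy--Schwarz,
\begin{equation}
  \label{eq:lowdeg}
  \|O\|_*\le D^k\Bigl(\sum_{l\le k}\binom bl\Bigr)^{1/2}\|O\| .
\end{equation}

\begin{lemma}
\label{lem:entropy}
If $\Phi\neq0$ and $\|\Phi-\chi\|\le\gamma\|\Phi\|$ with $\gamma\le\frac12$, then
\[
  S(I^n|Z)_{\Phi/\|\Phi\|}\le2\log\frac{\|\chi\|_*}{\|\Phi\|}+2\gamma n\log|\cI|+4 .
\]
\end{lemma}

\begin{proof}
The normalized pure states have trace distance at most $\gamma$, and $\|\chi\|\ge\frac12\|\Phi\|$. Apply (\ref{eq:AF}), and then $S(I^n|Z)\le H_{\max}(I^n|Z)$ for the state $\chi/\|\chi\|$.
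\end{proof}

\begin{lemma}
\label{lem:marginal}
If the one-site marginals of a state $\sigma$ on $R^\ell$ have average $\omega$, then $f_\ell(\sigma)\ge\ell s$.
\end{lemma}

\begin{proof}
The case $\ell=1$ is clear. Let $\ell\ge2$, and suppose that $a=\ell s-f_\ell(\sigma)>0$. By convexity we may take $\sigma$ permutation invariant, so that each one-site marginal is $\omega$. Let $\varepsilon<1/\ell$ be the reciprocal of a large integer. For $n$ a multiple of $1/\varepsilon$, put
\[
  \Xi=\sigma^{\ox\varepsilon n}\ox\omega^{\ox(1-\varepsilon\ell)n},
\]
and let $\bar\Xi$ be its average over all permutations of the $n$ systems. The copies of $\sigma$ save $\varepsilon a$ per site. We shall correct $\bar\Xi$ to $\omega^{\ox n}$, up to an error $O(\varepsilon^{3/2})$, at negligible cost. In steps 1 and 2, all constants depend only on $\sigma$ and $\omega$.

\emph{1. Expansion of $\bar\Xi$.} Give $\cL(R)$ the inner product $\langle X,Y\rangle=\tr X^\dagger Y\omega^{-1}$, and write $\|\cdot\|_\omega$ for the norm on its tensor powers. Then $\omega$ is a unit vector, and its orthogonal complement is the space of traceless operators. Let $e$ be the projector onto that complement. Every operator $X$ on $R^n$ has an orthogonal decomposition $X=\sum_TX_T$, where $X_T$ is obtained by applying $e$ on the positions in $T$ and $1-e$ elsewhere. We call $|T|$ the degree of $X_T$.

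The state $\sigma$ has no component of degree one. So for some constant $c_1>0$ and all $z>0$,
\[
  \sum_T\|\Xi_T\|_\omega z^{|T|}=\Bigl(\sum_T\|\sigma_T\|_\omega z^{|T|}\Bigr)^{\varepsilon n}\le\exp(c_1\varepsilon nz^2).
\]
Averaging a component of degree $k$ over permutations spreads it evenly over $\binom nk$ orthogonal subspaces. This multiplies its norm by at most $\binom nk^{-1/2}\le(k/n)^{k/2}$. Let $\Delta_k$ be the part of $\bar\Xi$ of degree $k$. Choosing $z^2=k/(2c_1\varepsilon n)$, we obtain
\begin{equation}
  \label{eq:expansion}
  \bar\Xi=\omega^{\ox n}+\Delta,\qquad\Delta=\sum_{k\ge2}\Delta_k,\qquad\|\Delta_k\|_\omega\le(c_2\varepsilon)^{k/2}.
\end{equation}

\emph{2. Removing degree two.} Let $\sigma_{12}$ be the two-site marginal of $\sigma$, and put
\[
  Y=(\sigma_{12}-\omega\ox\omega)(\omega\ox\omega)^{-1},\qquad
  X=\frac{\varepsilon n\binom\ell2}{\binom n2}\sum_{t<t'}Y_{tt'} .
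\]
Then $X\omega^{\ox n}=\omega^{\ox n}X^\dagger=\Delta_2$. We claim that for $v$ of degree at most $k$,
\begin{equation}
  \label{eq:Xbound}
  \|Xv\|_\omega,\ \|vX^\dagger\|_\omega\le c_3\varepsilon(k+2)\|v\|_\omega .
\end{equation}

Both partial traces of $\sigma_{12}-\omega\ox\omega$ vanish. So $Y$ is a finite sum of products $y\ox y'$ with $\tr y\omega=\tr y'\omega=0$. Left multiplication by such a $y$, and right multiplication by $y^\dagger$, are linear maps $u$ on $\cL(R)$ with $\langle\omega,u\omega\rangle=0$. Any such map satisfies $u=ue+eu(1-e)$.

Cauchy--Schwarz gives $\sum_t\|e_tv\|_\omega\le\sqrt{nk}\,\|v\|_\omega$. For the term $ue$, apply this to $v$. For the term $eu(1-e)$, apply it to a test vector, which may be taken of degree at most $k+1$. The result is
\[
  \Bigl\|\sum_tu_tv\Bigr\|_\omega\le2\|u\|\sqrt{n(k+1)}\,\|v\|_\omega .
\]
Hence $\sum_{t\ne t'}u_tu'_{t'}=(\sum_tu_t)(\sum_tu'_t)-\sum_t(uu')_t$ has norm $O(n(k+2))$ on vectors of degree at most $k$. Since $Y$ is symmetric and the prefactor in $X$ is $O(\varepsilon/n)$, (\ref{eq:Xbound}) follows.

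Let $O=\one-\frac12X$. Then
\[
  O\bar\Xi O^\dagger-\omega^{\ox n}=(\Delta-\Delta_2)-\tfrac12(X\Delta+\Delta X^\dagger)+\tfrac14X\bar\Xi X^\dagger .
\]
Multiplication by $X$ or $X^\dagger$ raises the degree by at most two. So by (\ref{eq:expansion}) and (\ref{eq:Xbound}), for small $\varepsilon$ the right side has norm $O(\varepsilon^{3/2})$, uniformly in $n$. Its trace, which is its inner product with $\omega^{\ox n}$, obeys the same bound.

Let $\tau$ be the state proportional to $O\bar\Xi O^\dagger$. Then $\|\tau-\omega^{\ox n}\|_\omega=O(\varepsilon^{3/2})$. By monotonicity of the R\'enyi divergences, the squared fidelity of $\tau$ and $\omega^{\ox n}$ is at least the reciprocal of $\tr\tau^2(\omega^{\ox n})^{-1}=1+\|\tau-\omega^{\ox n}\|_\omega^2$. Their purified distance is therefore $O(\varepsilon^{3/2})$, and (\ref{eq:fcont}) gives
\begin{equation}
  \label{eq:tau-lower}
  f_n(\tau)\ge ns-c_4\varepsilon^{3/2}n\log|\cI|-2 .
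\end{equation}

\emph{3. The cost of the correction.} Fix $\varepsilon$. By subadditivity, for some large length $n_0$ there is a strategy with marginal $\Xi$ and cost at most $n_0(s-\frac12\varepsilon a)$. Let $n$ run through the multiples of $n_0$. Let $\Psi$ be the output vector of $n/n_0$ copies of this strategy, reordered so that the marginal is $\Xi$. Any spare memory cells receive a fixed input, and do not affect the entropies.

The quantum asymptotic equipartition property~\cite{TCR,Tomamichel} says that for $b$ copies of a fixed state, and $b\ge\frac85\log(2/\zeta^2)$, the entropy $H_{\max}^\zeta$ exceeds the conditional von Neumann entropy by at most $O(\sqrt{b\log(2/\zeta^2)})$. With Uhlmann's theorem, we get a vector $\chi$ such that
\[
  \|\chi-\Psi\|\le n^{-2},\qquad2\log\|\chi\|_*\le n(s-\tfrac12\varepsilon a)+o(n).
\]

Let $\widehat O$ be $O$ with $Y$ replaced by $(U\ox U)Y(U\ox U)^\dagger$. Applying (\ref{eq:lowdeg}) to each two-site term shows that $\|\widehat O\|_*=O(n)$, and clearly $\|\widehat O\|=O(n)$. The operator $O$ is permutation invariant. So $\Phi=\widehat O\Psi$ has squared norm $\tr O\bar\Xi O^\dagger$, which is at least $\frac12$ for small $\varepsilon$. After normalization, $\Phi$ is the output vector of a strategy with marginal proportional to $O\Xi O^\dagger$. The permutation average of this marginal is $\tau$. Convexity of $f_n$, and Lemma~\ref{lem:entropy} applied to $\Phi$ and $\widehat O\chi$, give
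\[
  f_n(\tau)\le n(s-\tfrac12\varepsilon a)+o(n).
\]
Comparing with (\ref{eq:tau-lower}) and letting $n\to\infty$, we find $a\le2c_4\sqrt\varepsilon\log|\cI|$. This is false for small $\varepsilon$.
\end{proof}

\begin{lemma}
\label{lem:witness}
There is a Hermitian operator $W$ on $R$ with $\tr W\omega=0$, such that for all $n$ and all states $\tau$ on $R^n$,
\[
  f_n(\tau)\ge ns+\tr\Bigl(\tau\sum_{t=1}^nW_t\Bigr).
\]
\end{lemma}

\begin{proof}
For a state $\omega'$ on $R$, let $g(\omega')$ be the infimum of $f_n(\tau)/n$ over all $n$ and all $\tau$ with average one-site marginal $\omega'$. Then $0\le g\le\log|\cI|$. The function $g$ is convex, because two candidates can be brought to a common length by taking tensor powers, and then mixed. By Lemma~\ref{lem:marginal}, $g(\omega)=s$. The invertible state $\omega$ is a relative interior point of the state space, so $g$ has a supporting affine function $\omega'\mapsto s+\tr W\omega'$ there.
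\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minentropy}]
By data processing for the smooth min-entropy, we may refine $J$. Let $\Psi$ be the output vector of the attack, and put $L=2^{n(s-\eta)}$. Call $T=\sum_{x\in\cI^n}\proj{x}\ox T_x^Z$ a \emph{test} if $0\le T_x\le\one$ and $\sum_xT_x\le L\one$. We show that for some $\theta>0$ and all large $n$, uniformly over attacks and tests,
\begin{equation}
  \label{eq:test}
  \langle\Psi|T|\Psi\rangle<\exp(-\theta^2n).
\end{equation}
Suppose that a test violates this. Pinching in $J$ does not change the left side, so we may take $T$ block diagonal in $J$. The vector $\chi=T\Psi$ has $\|\chi\|\le1$. By H\"older's inequality,
\[
  \|\chi\|_*\le\max_\tau\|(\one\ox\sqrt\tau)T\|_2\le\sqrt L .
\]

\emph{1. A new strategy.} Let $\Pi=(UU^\dagger)^{\ox n}\ox(VV^\dagger)^{\ox r}$. With $W$ from Lemma~\ref{lem:witness}, put $w=\|W\|$ and $\widehat W=\sum_{t=1}^n(UWU^\dagger)_t$. This operator commutes with $\Pi$. Define
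\[
  \Phi=\Pi\exp(\theta\widehat W)\chi .
\]
The attack has marginal $\omega^{\ox n}$, so Hoeffding's lemma gives
\[
  \|\exp(-\theta\widehat W)\Psi\|^2=\bigl(\tr\omega\exp(-2\theta W)\bigr)^n\le\exp(2\theta^2w^2n).
\]
The inner product of $\exp(-\theta\widehat W)\Psi$ with $\Phi$ is $\langle\Psi|T|\Psi\rangle$. Therefore
\begin{equation}
  \label{eq:Phinorm}
  \|\Phi\|\ge\exp\bigl(-\theta^2(1+w^2)n\bigr).
\end{equation}

Let $\langle\widehat W\rangle$ be the expectation in $\Phi/\|\Phi\|$. Since $\exp(-\theta\widehat W)\Phi=\Pi\chi$, Jensen's inequality gives $\exp(-2\theta\langle\widehat W\rangle)\le\|\Phi\|^{-2}$. Thus $\langle\widehat W\rangle\ge-\theta(1+w^2)n$. The vector $\Phi/\|\Phi\|$ lies in the range of $\Pi$ and is supported on $J=J'$, so it is the output vector of a strategy. By Lemma~\ref{lem:witness},
\begin{equation}
  \label{eq:Philower}
  H(I^n|Z)_{\Phi/\|\Phi\|}\ge n\bigl(s-\theta(1+w^2)\bigr).
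\end{equation}

\emph{2. Its cost is too small.} We use the polynomial approximation of the NOR function~\cite{BCWZ}, as stated in~\cite[Fact~2]{BT}. There is a universal $c_0>0$ such that, for integers $3\le k\le b$, some real polynomial $\pi$ of degree at most $k$ satisfies
\[
  \pi(0)=1,\qquad|\pi(l)|\le2^{-c_0k^2/b}\quad(l=1,\dots,b).
\]
Take $b=n+r$ and $k=\lfloor\kappa n\rfloor$. Let $\Pi_t$ be the factor of $\Pi$ on site $t$, and put $\widetilde\Pi=\pi\bigl(\sum_{t=1}^b(\one-\Pi_t)\bigr)$. This is a contraction, and a sum of terms acting on at most $k$ sites each. By (\ref{eq:lowdeg}), we can fix $\kappa>0$ and then $c'>0$, both independent of $\theta$, so that for large $n$
\[
  \|\widetilde\Pi\|_*\le2^{\eta n/8},\qquad\|\widetilde\Pi-\Pi\|\le2^{-c'n}.
\]

By (\ref{eq:lowdeg}) for single sites, $\|\widehat W\|_*\le2Dwn$. So $\chi'=\widetilde\Pi\exp(\theta\widehat W)\chi$ satisfies
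\[
  \|\chi'\|_*\le2^{\eta n/8}\exp(2\theta Dwn)\sqrt L,\qquad\|\chi'-\Phi\|\le2^{-c'n}\exp(\theta wn).
\]
For small $\theta$, (\ref{eq:Phinorm}) shows that $\|\chi'-\Phi\|/\|\Phi\|$ is exponentially small. Lemma~\ref{lem:entropy} then yields
\[
  H(I^n|Z)_{\Phi/\|\Phi\|}\le n\bigl(s-\tfrac34\eta+O(\theta)\bigr)+O(1),
\]
with constants independent of the attack and the test. For $\theta$ small and $n$ large, this contradicts (\ref{eq:Philower}). So (\ref{eq:test}) holds.

\emph{3. From tests to min-entropy.} Write the state of $I^nZ$ as $\sigma=\sum_x\proj{x}\ox\sigma_x$. Maximizing $\tr\sigma T$ over tests is a semidefinite program, and both it and its dual are strictly feasible. By duality and (\ref{eq:test}), there are operators $\tau\ge0$ and $\Delta_x\ge0$ on $Z$ with
\[
  \sigma_x\le\tau+\Delta_x,\qquad L\tr\tau+\sum_x\tr\Delta_x\le\exp(-\theta^2n).
\]
We finish with the smoothing lemma of Datta and Renner~\cite{DR}, in the form of~\cite{TCR}. If a state satisfies $\sigma\le\Sigma+\Delta$ with $\Sigma,\Delta\ge0$, then there is a subnormalized state $\widetilde\sigma\le\Sigma$ within purified distance $\sqrt{2\tr\Delta}$ of $\sigma$. Take $\Sigma=\one\ox\tau$ and $\Delta=\sum_x\proj{x}\ox\Delta_x$. Since $\tr\tau\le1/L$, we obtain
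\[
  H_{\min}^{\zeta}(I^n|Z)\ge\log L=n(s-\eta)\qquad\text{for }\zeta=\sqrt2\exp(-\theta^2n/2).\qedhere
\]
\end{proof}

\end{document}
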